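\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\rS}{\mathbf{S}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\pos}{pos}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Ensemble Size Versus Sample Size in Regression:\\ The Optimal Trade-off for Arbitrary Aggregation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
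\maketitle

\begin{abstract}
We study how much data can be saved in realizable regression by combining $m$ hypotheses, with no restriction on how they are combined.
For classes of $N$ hypotheses and bounded dimension, the worst-case sample complexity is $\Theta(\ln N/(\eps\ln m))$ over essentially the whole range of $m$.
The lower bound applies to every learner whose output is about as short as $m$ hypotheses, and it holds for a class that an unrestricted learner learns from $1/\eps$ examples.
Thus a sample-optimal learner may need a model exponentially larger than the target.
The upper bounds hold for every finite class. For ensembles of moderate size they are attained by predicting a value on which two committees agree.
We also construct a learnable class on which no finite aggregation, with any rule, beats random guessing.
Non-interpolating rules, a possibility left open by H{\o}gsgaard, Larsen and Zou, therefore do not close the gap between aggregation and general learning.
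\end{abstract}

\section{Introduction}

An \emph{ensemble} combines several hypotheses into one predictor. Building one involves two choices: how many hypotheses to keep, and which \emph{rule} to combine them with. This paper asks what these choices are worth statistically. Can a sufficiently clever rule learn every learnable class? If not, how quickly does the need for data fall as the ensemble grows?

We work in the realizable regression model of \citet{attias}. A class $\cH\subseteq[0,1]^{\cX}$ is known, the training sequence $\rS\sim\cD^n$ is labeled by an unknown member of $\cH$, and a predictor $f$ is judged by its \emph{cutoff loss}
\[
\ls^\gamma_\cD(f)=\Pr_{(x,y)\sim\cD}\bigl[|f(x)-y|>\gamma\bigr].
\]
We take $0<\gamma<1/2$, since for larger $\gamma$ the constant $1/2$ has loss zero.

\citet{HLZ} studied \emph{interpolating} rules, whose output lies between the smallest and the largest input. They proved that the median of three interpolators has expected loss $O(d_\gamma/n)$, where $d_\gamma$ is the $\gamma$-graph dimension, and that no finite ensemble with an interpolating rule does better in the worst case. They also found a learnable class on which all such ensembles fail. In their lower bounds every member of the ensemble is wrong at the test point, and the rule is not allowed to correct them. The hard distributions have all labels equal to $0$, so a rule that ignores its inputs is perfect on them. This leaves open whether the obstacle lies in the rule or in the ensemble.

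We show that it lies in the ensemble: a few hypotheses may hold too little information to describe any predictor that can be found from a small sample. We also determine how many are needed. The main results are as follows.

\paragraph{Sample complexity lower bound for arbitrary aggregation.}
For every $N$ we construct a class of at most $N$ hypotheses that can be learned from $1/\eps$ examples, while every way of combining $m$ hypotheses needs $\Omega(\ln N/(\eps\ln m))$ examples. The combiner may see the hypotheses in full, rather than only their values at the test point. In fact, only the length of the learner's output matters. The target is described by $b=\log_2N$ bits, yet a learner that reaches small loss $\eps$ from $O(1/\eps)$ examples must output $2^{\Omega(b)}$ bits.

\paragraph{No aggregation rule learns every learnable class.}
There is a countable class, learnable with expected loss $2/(n+1)$, on which no finite aggregation algorithm beats random guessing, whatever its rule. A subclass shows that the rate $d_\gamma/n$ of the median of three is worst-case optimal among \emph{all} finite aggregation algorithms.

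\paragraph{Sample complexity upper bound for two committees.}
Every finite class is learned with expected loss $O(\ln N/(n\ln m))$, plus a term independent of $N$, by one fixed rule: split the ensemble into two committees and predict a value proposed by both. The second committee is trained to be wrong on a few selected examples.

\paragraph{The trade-off is optimal for large ensembles as well.}
A second algorithm covers ensembles of size up to $N^{1/\ln n}$. For classes of bounded dimension the upper and lower bounds then match up to constants. In the worst case, aggregating $m$ hypotheses turns the $\log_2N$ of Occam's razor \citep{occam} into $\log_mN$, and no model of the same size does better.

\section{Related Work}

The closest works are \citet{HLZ} and its multiclass predecessor \citet{AHV}, whose lower bounds restrict the aggregation rule. Both build on the classes of \citet{DSBS} and \citet{DS}, in which certain labels identify the target. We use that device too. \citet{Simon} introduced the scaled Natarajan dimension, and \citet{attias} characterized learnability in realizable regression by the $\gamma$-OIG dimension. In binary classification three hypotheses already give the optimal sample complexity \citep{AHLZ,RZ}, so no trade-off of our kind arises there.

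Our hard distributions are a sparse, noiseless form of the next-symbol prediction task of \citet{BBFST}, who proved that accurate models must memorize their training data; see also \citet{FKL}. In that task the data source is specified by reference strings as long as the examples. Here the target is exponentially shorter than any good output of the learner. \citet{BBS} separated the size of the target from the working memory of a streaming learner, whereas our bound concerns the final predictor and allows unlimited memory. The information inequality we use is the standard one for augmented indexing \citep{MNSW,BJKK}, which \citet{FX} applied to private learning.

For the upper bounds we borrow several tools: the telescoping of version-space sizes \citep{HKS}, learning from a menu of labels \citep{BCDMY}, counting shattered sets \citep{ABCH,AHHM}, and stable compression by sampled boosting \citep{BHMZ,CLR}. The idea of corrupting training labels was suggested by the learner of \citet{DG}, which probes a class by flipping labels.

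\section{Summary of Results}

This section states the results and outlines their proofs. Standard definitions are collected in Appendix~\ref{app:def}. Learners may be randomized, and expectations include their randomness. We begin with the aggregation model of \citet{HLZ}, with the ensemble size made explicit.

\begin{definition}[Aggregation Algorithm]
An \emph{$m$-aggregation algorithm} for $\cH$ uses the training sequence to select $h_1,\dots,h_{m'}\in\cH$ with $m'\le m$, and returns $x\mapsto r(h_1(x),\dots,h_{m'}(x),x)$. The \emph{rule} $r:[0,1]^*\times\cX\to[0,1]$ is fixed in advance. A \emph{finite aggregation algorithm} is one that, at each sample size $n$, is an $m(n)$-aggregation algorithm for some finite $m(n)$.
\end{definition}

The first lower bound holds in a more permissive model, which only counts outputs.

\begin{definition}[Range]
A learner has \emph{range at most $R$} at sample size $n$ if, for each value of its random seed, it returns at most $R$ distinct predictors on training sequences of length $n$.
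\end{definition}

If $|\cH|\le N$ and $N\ge2$, an $m$-aggregation algorithm has range at most $N^{m+1}$. So does any method that merges $m$ entire hypotheses, and any model that can be stored in $(m+1)\log_2N$ bits.

\begin{theorem}\label{thm:range}
For every integer $N\ge16$ there is a class $\cH$ with $|\cH|\le N$ such that the following hold for all $\gamma\in(0,1/2)$ and $n\ge1$.
\begin{enumerate}
\item Some learner has expected cutoff loss at most $1/(n+1)$ on every realizable distribution. The $\gamma$-OIG and $\gamma$-Natarajan dimensions of $\cH$ are at most $2$.
\item For every integer $m\ge2$ and every learner $\cA$ of range at most $N^{m+1}$, there is a realizable $\cD$ with
\[
\E_{\rS\sim\cD^n}\bigl[\ls^\gamma_\cD(\cA(\rS))\bigr]\ \ge\ \frac1{2000}\min\Bigl\{1,\frac{\ln N}{n\ln m}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Hence expected loss $\eps<1/2000$ requires $m\ge N^{1/(2000\eps n)}$. At $n=\lceil1/\eps\rceil$, which suffices for an unrestricted learner, the output must have $N^{\Omega(1)}$ bits. The inputs of this class are long strings. That is unavoidable, since a learner can always store its sample.

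\paragraph{Proof overview of Theorem~\ref{thm:range}:}
Inputs are binary strings of length less than $Mq$. A hypothesis chooses $M$ positions, one from each block of $q$, and a bit for each of them. It predicts the next bit of a string that stops just before a chosen position and agrees with its earlier choices. On other strings it outputs a label that identifies it. The longest training string therefore contains the labels of all shorter strings that can occur with a binary label, and storing it is enough to learn.

That string does not reveal \emph{which} of its positions matter. If most blocks have not been sampled, the learner must be ready to answer at almost all $Mq$ positions, and this takes $\Omega(Mq)$ bits. A hypothesis holds only $M\log_2(2q)$ bits. Taking $q$ polynomial in $m$ gives $M=\Theta(\log_mN)$. The full proof is in Appendix~\ref{app:range}.

\medskip
For infinite classes, counting outputs says nothing. The rule, however, sees only values, and we can limit what these values reveal.

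\begin{theorem}\label{thm:anyrule}
Let $\gamma\in(0,1/2)$. There is a countable class $\cG$ on a countable domain, with $\gamma$-OIG dimension at most $5$ and learnable with expected cutoff loss at most $2/(n+1)$, such that the following hold for all $n\ge1$.
\begin{enumerate}
\item Every finite aggregation algorithm $\cA$ for $\cG$, with any rule, satisfies
\[
\sup_{\cD}\ \E_{\rS\sim\cD^n}\bigl[\ls^\gamma_\cD(\cA(\rS))\bigr]\ \ge\ 1-\frac1{\lceil1/(2\gamma)\rceil}.
\]
\item For every integer $g\ge3$ there is a subclass $\cG_g$, independent of $n$ and of $\gamma$-graph dimension at most $g$, for which every finite aggregation algorithm, with any rule, satisfies
\[
\sup_{\cD}\ \E_{\rS\sim\cD^n}\bigl[\ls^\gamma_\cD(\cA(\rS))\bigr]\ \ge\ \frac1{48}\min\Bigl\{1,\frac gn\Bigr\}.
\]
\end{enumerate}
The suprema are over distributions realizable by the class in question.
\end{theorem}

The first bound is exactly the guarantee of random guessing: cut $[0,1]$ into $\lceil1/(2\gamma)\rceil$ equal intervals and predict a random midpoint. The second matches the median of three \citep[Theorem~3.11]{HLZ}. The two parts are the counterparts, for arbitrary rules, of Theorems~3.10 and~3.8 of that paper.

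\paragraph{Proof overview of Theorem~\ref{thm:anyrule}:}
We keep the same hard distributions. A hypothesis now contains an entire string, which bounds the graph dimension independently of $q$. Its default label reveals only its $M$ positions. At most test points the rule receives default labels only, so the same information bound applies. The full proof is in Appendix~\ref{app:anyrule}.

\medskip
We next show that the saving of $\ln m$ permitted by Theorem~\ref{thm:range} is available for every finite class.

\begin{definition}[Two-Committee Rule]
Given $2u$ values, the \emph{two-committee rule} returns the first value of the first half that also occurs in the second half. If there is none, it returns the first value.
\end{definition}

This rule always returns one of its inputs, and it does not depend on $x$, $\gamma$ or $\cH$.

\begin{theorem}\label{thm:two}
Let $|\cH|\le N$ and let the $\gamma$-Natarajan dimension of $\cH$ be at most $d$, where $d\ge1$. For all $m\ge2$ and $n\ge3$ there is an $m$-aggregation algorithm $\cA$ with the two-committee rule such that every realizable $\cD$ satisfies
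\[
\E_{\rS\sim\cD^n}\bigl[\ls^\gamma_\cD(\cA(\rS))\bigr]=O\Bigl(\frac{\ln N}{n\ln m}+\frac{d\ln^2(mn)\ln n}{n}\Bigr).
\]
\end{theorem}

The hidden constant is universal. The bound therefore matches Theorem~\ref{thm:range} whenever $\ln N\ge d\ln^3(mn)\ln n$.

\paragraph{Proof overview of Theorem~\ref{thm:two}:}
Suppose a fraction $p$ of the current version space fits the next example. Then $u$ random members all miss it with probability $(1-p)^u\le\ln(1/p)/\ln(u+1)$, and the terms $\ln(1/p)$ sum to at most $\ln N$. So the predictions of a random committee usually include the true label. We call these predictions the \emph{menu}.

The second committee must hit the true label too, while avoiding the wrong labels on the menu. Those may be much more popular than the true one. We pass through the sample backwards, releasing one example at a time. Whenever wrong menu labels are not very rare at the released example, we \emph{require} the hypotheses to take one there. Few such requirements can be added, because a hypothesis that fits half of the sample rarely takes wrong menu labels on the other half. Each one costs little in the telescoping sum, so the true label stays easy to hit. The full proof is in Appendix~\ref{app:two}.

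\medskip
For very large $m$ the second term of Theorem~\ref{thm:two} dominates. The next theorem covers that range.

\begin{theorem}\label{thm:large}
Let $|\cH|\le N$ and let the $\gamma$-OIG dimension of $\cH$ be at most $d$, where $d\ge1$ is an integer. For all $n\ge1$ and $m\ge(11d\ln(n+1))^{10}$ there is an $m$-aggregation algorithm $\cA$, with an interpolating rule that depends only on $\gamma$, such that every realizable $\cD$ satisfies
\[
\E_{\rS\sim\cD^n}\bigl[\ls^\gamma_\cD(\cA(\rS))\bigr]=O\Bigl(\frac{d\ln N}{n\ln m}+\frac{d\ln(n+1)}{n}\Bigr).
\]
\end{theorem}

\paragraph{Proof overview of Theorem~\ref{thm:large}:}
We shrink the version space until every $3d$ training examples are jointly fitted by an $m^{-1/10}$ fraction of it. A random committee then fits every such tuple, which is all that a one-inclusion weak learner needs. We boost this weak learner. Its predictions depend only on how the committee members compare with one another at a few points, so they have a description of length polynomial in the committee size. We pass that description to the rule by repeating committee members in a suitable order. The full proof is in Appendix~\ref{app:large}.

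\begin{corollary}\label{cor:law}
Fix $\gamma\in(0,1/2)$ and an integer $d\ge2$. Let $N\ge16$ and $n\ge3$ with $\ln N\ge\ln^4n$, and let $2\le m\le N^{1/\ln n}$. In the worst case over classes with at most $N$ hypotheses and with $\gamma$-OIG and $\gamma$-Natarajan dimensions at most $d$, the minimax expected cutoff loss of $m$-aggregation algorithms is
\[
\Theta\Bigl(\min\Bigl\{1,\frac{\ln N}{n\ln m}\Bigr\}\Bigr),
\]
with constants depending only on $d$. The same holds if only interpolating rules are allowed, and if all learners of range at most $N^{m+1}$ are allowed.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:range} gives the lower bound. If $m\ge(11d\ln(n+1))^{10}$, apply Theorem~\ref{thm:large} and use $\ln n\le\ln N/\ln m$. Otherwise $\ln m=O(\ln n)$, so $\ln N/\ln m=\Omega(\ln^3n)$, while the second term of Theorem~\ref{thm:two} is $O(\ln^3n/n)$.
\end{proof}

We do not know whether the factor $d$ in the first term of Theorem~\ref{thm:large} is needed for very large ensembles. Our algorithms are statistical constructions, and we make no claim about their running time.

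\appendix

\section{Definitions}\label{app:def}

All hypotheses are measurable. A hypothesis $h$ \emph{fits} the example $(x,y)$ if $h(x)=y$. A predictor $f$ \emph{errs} on it if $|f(x)-y|>\gamma$. A distribution is \emph{realizable} if some $h^\star\in\cH$ fits almost every example drawn from it. A rule is \emph{interpolating} if its output always lies between the smallest and the largest of its input values.

\begin{definition}[$\gamma$-Graph Dimension]
Points $x_1,\dots,x_t$ are \emph{$\gamma$-graph shattered} with witness $h\in\cH$ if, for each $B\subseteq[t]$, some $h'\in\cH$ has $|h'(x_i)-h(x_i)|>\gamma$ for $i\in B$ and $h'(x_i)=h(x_i)$ for $i\notin B$. The $\gamma$-graph dimension is the largest such $t$.
\end{definition}

\begin{definition}[$\gamma$-Natarajan Dimension]
The $\gamma$-Natarajan dimension is the largest $t$ such that the restriction of $\cH$ to some $t$ points contains a product $\prod_{i=1}^t\{y_i,y_i'\}$ with $|y_i-y_i'|>\gamma$ for all $i$. (\citet{Simon} normalizes the gap to $2\gamma$.)
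\end{definition}

\begin{definition}[$\gamma$-OIG Dimension]
Let $V$ be a finite subset of the restriction of $\cH$ to $t$ distinct points. An \emph{edge in direction $i$} is a maximal subset of $V$ whose vectors coincide outside coordinate $i$. An \emph{orientation} picks a vector from each edge. The \emph{out-degree} of $v\in V$ counts the directions $i$ in which the vector picked from the edge of $v$ differs from $v$ by more than $\gamma$ in coordinate $i$. The $\gamma$-OIG dimension is the largest $t$ for which there is such a $V$ on which every orientation has an out-degree exceeding $t/3$.
\end{definition}

\section{Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $u=\lfloor m/2\rfloor$ and $H_u=\sum_{i=1}^u1/i$. Then $H_u\ge\ln(u+1)\ge\frac12\ln m$. For $0<p\le1$,
\begin{equation}\label{eq:harmonic}
\ln\frac1p=\sum_{i\ge1}\frac{(1-p)^i}{i}\ \ge\ H_u(1-p)^u .
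\end{equation}

A \emph{menu} assigns to each point $x$ a set $L(x)$ of at most $u$ labels. Given a menu, the \emph{status} of $h$ on an example $z=(x,y)$ is
\[
\tilde h(z)=\begin{cases}0&\text{if }h(x)=y,\\ 1&\text{if }h(x)\in L(x)\text{ and }|h(x)-y|>\gamma,\\ *&\text{otherwise.}\end{cases}
\]
We first show that a hypothesis fitting half of a sample seldom has status $1$ on the other half. The proof adapts the disambiguation argument of \citet{AHHM}, counting shattered sets together with their labels as in \citet{ABCH}.

\begin{lemma}\label{lem:few}
For every $n\ge1$ there is an integer $s=O(d\ln^2(2mn))$ with the following property. Fix a menu and a realizable $\cD$, and draw $z_1,\dots,z_{2n}$ independently from $\cD$. With probability at least $1-1/n$, every $h\in\cH$ with status $0$ on $z_1,\dots,z_n$ has status $1$ on at most $s$ of $z_{n+1},\dots,z_{2n}$.
\end{lemma}

\begin{proof}
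Fix a realizable sequence $z_i=(x_i,y_i)$, $i\in[2n]$. A \emph{cube} is a set $I\subseteq[2n]$ with labels $y_i'\in L(x_i)$, $i\in I$, such that $|y_i'-y_i|>\gamma$. A set $V\subseteq\cH$ \emph{shatters} the cube if it realizes every vector of $\prod_{i\in I}\{y_i,y_i'\}$ on $(x_i)_{i\in I}$. The empty cube is shattered exactly when $V\ne\emptyset$. Let $\sigma(V)$ count the shattered cubes. They have $|I|\le d$, so $\sigma(\cH)\le(2nu+1)^d$.

Write $V_{t,y}=\{h\in V:h(x_t)=y\}$. If $y'\in L(x_t)$ and $|y'-y_t|>\gamma$, then
\begin{equation}\label{eq:split}
\sigma(V)\ge\sigma(V_{t,y_t})+\sigma(V_{t,y'}).
\end{equation}
Indeed, a cube shattered by either of the two subsets is shattered by $V$ and does not use the index $t$. If both subsets shatter it, then $V$ also shatters its extension by $(t,y')$.

For each $h\in\cH$ we write down a vector in $\{0,1\}^{2n}$. Start with $V=\cH$. For $t=1,\dots,2n$, guess $0$ if $\sigma(V_{t,y_t})>\sigma(V)/2$, and guess $1$ otherwise. If $\tilde h(z_t)$ is $*$ or equals the guess, write the guess. Otherwise write $\tilde h(z_t)$ and replace $V$ by $V_{t,h(x_t)}$.

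The vector agrees with $\tilde h$ wherever $\tilde h\ne*$. Each replacement at least halves $\sigma(V)$: this is immediate after the guess $1$, and follows from \eqref{eq:split} after the guess $0$. As $h$ stays in $V$, there are at most $d\log_2(2nu+1)$ replacements. The vector is determined by the pairs $(t,h(x_t))$ at the replacements, and each pair has at most $2n(u+1)$ possible values. Hence at most $e^\Lambda$ vectors arise, where $\Lambda=O(d\ln^2(2mn))$.

Now swap $z_i$ and $z_{n+i}$ with probability $1/2$, independently for each $i$. A fixed binary vector ends up with only zeros in the first half and at least $s$ ones in the second with probability at most $2^{-s}$. Swapping preserves the law of an i.i.d.\ sample, so the failure probability is at most $e^\Lambda2^{-s}$. Take $s=\lceil(\Lambda+\ln n)/\ln2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We describe the algorithm for $3n$ examples, $n\ge1$. Rescaling $n$ affects only the constants. The first committee uses $n$ examples and the second uses the other $2n$.

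\paragraph{The first committee.}
For $t\in[n+1]$, let $V_t$ be the set of hypotheses that fit the first $t-1$ examples. Choose $t\in[n]$ uniformly and draw $u$ independent uniform members of $V_t$. Let $L(x)$ be the set of their values at $x$. The $t$-th example is independent of $V_t$, so it can stand in for a test example $(x,y)$. By \eqref{eq:harmonic},
\begin{equation}\label{eq:menu}
\Pr[y\notin L(x)]=\frac1n\,\E\sum_{t=1}^n\Bigl(1-\frac{|V_{t+1}|}{|V_t|}\Bigr)^u\le\frac1{nH_u}\,\E\sum_{t=1}^n\ln\frac{|V_t|}{|V_{t+1}|}\le\frac{\ln N}{nH_u}.
\end{equation}
Condition on this menu from now on.

\paragraph{The second committee.}
Call the remaining examples $z_1,\dots,z_{2n}$, and let $T=\{n+1,\dots,2n\}$. For $A\subseteq T$ and $t\in T$, define
\[
W_t^A=\bigl\{h\in\cH:\ \tilde h(z_i)=0\text{ for all }i<t,\quad \tilde h(z_i)=1\text{ for all }i\in A\text{ with }i>t\bigr\}.
\]
We build a set $F\subseteq T$, initially empty, by going through $t=2n,2n-1,\dots,n+1$. At step $t$ the set $W_t:=W_t^F$ is already determined. Let $p_t$ and $q_t$ be the fractions of $W_t$ with status $0$ and status $1$ on $z_t$. Add $t$ to $F$ if $q_t\ge1/(un)$. Finally, choose $t\in T$ uniformly and draw $u$ independent uniform members of $W_t$. They form the second committee.

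To see that this is well defined, put $W_t^+=W_t$ if $t\notin F$, and $W_t^+=\{h\in W_t:\tilde h(z_t)=1\}$ if $t\in F$. For $t>n+1$,
\begin{equation}\label{eq:link}
\{h\in W_{t-1}:\tilde h(z_{t-1})=0\}=W_t^+ .
\end{equation}
The target lies in $W_{2n}$ and fits $z_{2n}$. By downward induction, all $W_t$ and $W_t^+$ are nonempty and all $p_t$ are positive.

By \eqref{eq:link}, $p_{t-1}|W_{t-1}|$ equals $|W_t|$ if $t\notin F$ and is at least $|W_t|/(un)$ if $t\in F$. Also $p_{2n}|W_{2n}|\ge1$ and $|W_{n+1}|\le N$. Multiplying these relations gives
\begin{equation}\label{eq:tele}
\sum_{t\in T}\ln\frac1{p_t}\le\ln N+|F|\ln(un).
\end{equation}
A member of $W_{n+1}^+$ has status $0$ on $z_1,\dots,z_n$ and status $1$ on every $z_i$ with $i\in F$. By Lemma~\ref{lem:few}, $|F|\le s$ with probability at least $1-1/n$.

\paragraph{From the sample to the distribution.}
For nonempty $W\subseteq\cH$ and an example $z$, let $p$ and $q$ be the fractions of $W$ with status $0$ and $1$ on $z$. Put $\lambda(W,z)=\min\{1,(1-p)^u+uq\}$, and put $\lambda(\emptyset,z)=1$. This bounds the probability that $u$ uniform draws from $W$ include no member of status $0$ or some member of status $1$. Let $\lambda(W)=\E_{z\sim\cD}\lambda(W,z)$. For $t\notin F$ we have $uq_t<1/n$, so \eqref{eq:harmonic} and \eqref{eq:tele} give
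\begin{equation}\label{eq:emp}
\sum_{t\in T\setminus F}\lambda(W_t,z_t)\le\frac{\ln N+|F|\ln(un)}{H_u}+1 .
\end{equation}

Fix $A\subseteq T$. Condition on $z_1,\dots,z_n$ and $(z_i)_{i\in A}$, and reveal the other examples in increasing order. For $t\in T\setminus A$, the set $W_t^A$ is known before $z_t$ is revealed. Since $e^{-a}\le1-a/2$ on $[0,1]$, the conditional expectation of $e^{-\lambda(W_t^A,z_t)}$ is at most $e^{-\lambda(W_t^A)/2}$. Therefore
\[
\E\exp\Bigl(\sum_{t\in T\setminus A}\bigl(\tfrac12\lambda(W_t^A)-\lambda(W_t^A,z_t)\bigr)\Bigr)\le1 .
\]
There are at most $(n+1)^s$ sets $A$ with $|A|\le s$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy
\[
\sum_{t\in T\setminus A}\lambda(W_t^A)\le2\sum_{t\in T\setminus A}\lambda(W_t^A,z_t)+2(s+1)\ln(n+1).
\]
When this event holds and $|F|\le s$, take $A=F$ and apply \eqref{eq:emp}. The indices in $F$ contribute at most $s$, and $\ln(un)/H_u\le1+\ln n$. On the remaining event, of probability at most $2/n$, the sum is at most $n$. Hence
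\begin{equation}\label{eq:second}
\E\sum_{t\in T}\lambda(W_t)\le\frac{2\ln N}{H_u}+O\bigl(s\ln(n+1)\bigr).
\end{equation}

\paragraph{Combining the committees.}
Suppose $y\in L(x)$, some member of the second committee has status $0$ on $(x,y)$, and none has status $1$. Then the committees share the value $y$, and every value they share is within $\gamma$ of $y$. So the rule does not err. By \eqref{eq:menu} and \eqref{eq:second}, the expected loss is at most
\[
\frac{3\ln N}{nH_u}+O\Bigl(\frac{d\ln^2(2mn)\ln(n+1)}n\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

Let $k=3d$. We first build a weak learner that sees a point only through a committee $e_1,\dots,e_u\in\cH$.

The \emph{profile} of a point $x$ records, for each pair $a,b\in[u]$, whether $e_a(x)=e_b(x)$ and whether $|e_a(x)-e_b(x)|\le2\gamma$. It takes $2u^2$ bits. Given points $x_1,\dots,x_k$, let $[a]_j$ be the set of $b\in[u]$ with $e_b(x_i)=e_a(x_i)$ for all $i\ne j$. A \emph{strategy} assigns to each pair $(j,[a]_j)$ a nonempty set $P(j,[a]_j)\subseteq[u]$ whose members have values at $x_j$ pairwise within $2\gamma$. Its \emph{cost} is
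\[
\max_{a\in[u]}\bigl|\{j\in[k]:a\notin P(j,[a]_j)\}\bigr|.
\]
Strategies and their costs depend only on the $k$ profiles. For each tuple of profiles, call the lexicographically first strategy of minimum cost \emph{canonical}.

\begin{lemma}\label{lem:cost}
For any $x_1,\dots,x_k\in\cX$, the canonical strategy has cost at most $k/3$.
\end{lemma}

\begin{proof}
Let $t$ be the number of distinct points. If $t>d$, the restriction of $\cH$ to them has an orientation with out-degrees at most $t/3\le k/3$. If $t\le d$, every orientation has out-degrees at most $d=k/3$. Given the values of a hypothesis at all positions other than $j$, predict its value at $x_j$ by copying if $x_j$ is repeated, and by the orientation otherwise. For each hypothesis, at most $k/3$ of these predictions err. Let $P(j,[a]_j)$ consist of the committee members whose value at $x_j$ is within $\gamma$ of the prediction, or of one arbitrary member if there are none. This strategy has cost at most $k/3$.
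\end{proof}

Given $k-1$ examples and a position $j\in[k]$, the \emph{weak predictor} acts on a test point $x$ as follows. Let $C\subseteq[u]$ index the members that fit all $k-1$ examples. If $C=\emptyset$, return $e_1(x)$. Otherwise insert $x$ at position $j$ among the $k-1$ points, take the canonical strategy $P$, and return the midpoint of the smallest and largest of the values $e_b(x)$, $b\in P(j,C)$.

\begin{lemma}\label{lem:weak}
Let $\mu$ be a finitely supported distribution on examples, such that every $k$ examples in its support are fitted by a single committee member. Draw the $k-1$ examples independently from $\mu$, and draw $j$ uniformly. Then the weak predictor has expected cutoff loss at most $1/3$ under $\mu$.
\end{lemma}

\begin{proof}
After inserting a test example at position $j$, the tuple has law $\mu^k$ and is independent of $j$. Fix the tuple and a member $e_a$ that fits it. Then $C=[a]_j$. If $a\in P(j,C)$, the prediction is within $\gamma$ of the label. Lemma~\ref{lem:cost} finishes the proof.
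\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $v=m^{1/10}$ and $u=\lceil v(k+1)\ln(n+1)\rceil$. Let $T$ be the least odd integer with $T\ge18\ln(n+1)$. The assumption on $m$ gives $v\ge7$, so $k,T\le u$. The algorithm has three steps.
\begin{enumerate}
\item Start with $V=\cH$. While some $k$-tuple of training examples is fitted by fewer than $|V|/v$ members of $V$, take the tuple with the lexicographically first indices and keep only the members that fit it.
\item Draw $e_1,\dots,e_u$ independently and uniformly from $V$.
\item For $\tau=1,\dots,T$, give the $i$-th example weight $w_\tau(i)=2^{c}$, where $c$ counts the predictors among $f_1,\dots,f_{\tau-1}$ that err on it. Draw $k-1$ examples independently in proportion to these weights, draw a uniform position, and let $f_\tau$ be the resulting weak predictor. Output the pointwise median $f$ of $f_1,\dots,f_T$.
\end{enumerate}
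Each draw of an example in step 3 is made by attaching a fresh standard exponential variable $\xi_i$ to every index $i$ and choosing the index that minimizes $\xi_i/w_\tau(i)$. This step is a form of the sampled boosting of \citet{CLR}.

\paragraph{Training errors.}
Run the algorithm, with the same parameters, on $n+1$ i.i.d.\ examples. The target stays in $V$, so step 1 has at most $\ln N/\ln v$ iterations. After step 2, the probability that some $k$-tuple is fitted by no committee member is at most $(n+1)^ke^{-u/v}\le1/(n+1)$.

If every tuple is fitted, Lemma~\ref{lem:weak} shows that each round multiplies the total weight by at most $4/3$ in conditional expectation. An example on which the median errs has final weight at least $2^{T/2}$. The expected number of such examples is then at most
\[
(n+1)(4/3)^T2^{-T/2}=(n+1)(8/9)^{T/2}\le1 .
\]
Including the exceptional event, $f$ errs on at most $2$ of the $n+1$ examples in expectation.

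\paragraph{Leaving one example out.}
Call an index \emph{used} if it belongs to a tuple chosen in step 1 or is drawn in step 3. At most $k\ln N/\ln v+kT$ indices are used. Delete an unused index and keep all other random variables. Step 1 chooses the same tuples and stops at the same $V$, step 2 draws the same committee, and every minimizer in step 3 is unchanged. So the output is still $f$.

For each $i$, the run without index $i$ is a run of the algorithm on $n$ i.i.d.\ examples, independent of the $i$-th example. Averaging over $i$, its expected loss is at most
\[
\frac{k\ln N/\ln v+kT+2}{n+1}=O\Bigl(\frac{d\ln N}{n\ln m}+\frac{d\ln(n+1)}n\Bigr).
\]

\paragraph{Realizing $f$ by a fixed rule.}
The value $f(x)$ lies between the smallest and largest of $e_1(x),\dots,e_u(x)$. It can be computed from these $u$ values, $\gamma$, and a message independent of $x$. The message lists $k$, $T$, and for each round the position $j$, the set $C$ and the $k-1$ profiles. Since $k,T\le u$, it can be padded to exactly $3u^4$ bits.

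The ensemble begins with $e_1,\dots,e_u$. Then, for each $a\in[u]$, it contains a copy of the message in which each $0$ is replaced by $e_1$ and each $1$ by $e_a$. The rule recovers $u$ from the ensemble size $u+3u^5$. If the first $u$ values are equal, it returns their common value, which is $f(x)$. Otherwise it finds the first $a$ with $e_a(x)\ne e_1(x)$, reads the message from the $a$-th copy, and computes $f(x)$. On inputs that cannot be decoded, it returns its first input. This rule is interpolating and depends only on $\gamma$.

Finally, $u\le8dv\ln(n+1)\le\frac8{11}v^2$. The ensemble therefore has size at most $4u^5\le4(8/11)^5m\le m$.
\end{proof}

\section{Lower Bounds}

\subsection{Two Common Lemmas}

The first lemma will show that our classes are easy for unrestricted learners.

\begin{lemma}\label{lem:easy}
Suppose a deterministic learner has the following property: in every realizable sequence, there are at most $c$ examples whose label it fails to predict exactly from the other examples. Then its expected cutoff loss from $n$ examples is at most $c/(n+1)$. Moreover, the class has $\gamma$-OIG dimension less than $3c$ and $\gamma$-Natarajan dimension at most $2c$.
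\end{lemma}

\begin{proof}
For the first claim, average over the held-out example in an i.i.d.\ sequence of length $n+1$. For the second, pick from each edge the vector that the learner predicts, or any vector if the predicted one is not in the edge. All out-degrees are at most $c$, and $c\le t/3$ when $t\ge3c$. For the third, consider a product $\prod_{i\le t}\{y_i,y_i'\}$. In each edge the learner fails on at least one of the two vectors, so some vector has at least $t/2$ failures.
\end{proof}

We now define the hard distributions. Let $K\ge2$ be an integer with $1/(K-1)>2\gamma$, and let
\[
\Sigma=\{0,\tfrac1{K-1},\tfrac2{K-1},\dots,1\}.
\]
We call the elements of $\Sigma$ \emph{symbols}. Any real number is within $\gamma$ of at most one symbol.

For integers $M\ge1$ and $q\ge2$, divide $[Mq]$ into $M$ consecutive blocks of size $q$. A \emph{transversal} is a set $J=\{j_1,\dots,j_M\}$ with $j_i$ in the $i$-th block. Let $\cX_{M,q}$ be the set of strings over $\Sigma$ of length less than $Mq$, including the empty string. We regard these sets as disjoint for different $(M,q)$ and call them \emph{components}. Write $\pos(x)=|x|+1$, and let $\bot$ be one further point.

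For $w\in\Sigma^{Mq}$, a transversal $J$ and $\rho\in(0,1]$, the distribution $\cD_{w,J}$ gives mass $1-\rho$ to $(\bot,0)$, and mass $\rho/M$ to each of the examples
\[
(w_{<j},\,w_j),\qquad j\in J,\quad\text{where }w_{<j}=w_1\cdots w_{j-1}.
\]
The \emph{unseen loss} of a predictor is the total mass of those among these $M$ examples that are absent from the training sequence and on which it errs. It is at most the cutoff loss.

\begin{lemma}\label{lem:info}
Draw $w$ and $J$ independently and uniformly, and draw $n$ examples from $\cD_{w,J}$. A learner of range at most $e^B$ has expected unseen loss at least
\[
\rho\Bigl(1-\frac1K-\frac{\rho n}M-\sqrt{\frac B{2Mq}}\Bigr).
\]
\end{lemma}

\begin{proof}
Generate the sample by first choosing, independently of $(w,J)$, whether each example is $(\bot,0)$ and, if not, which block it comes from. Let $U\subseteq[M]$ be the set of blocks never chosen. Then $\E|U|/M=(1-\rho/M)^n\ge1-\rho n/M$.

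Condition on these choices, on $(j_i)_{i\notin U}$, and on the learner's seed. The string $w$ is still uniform. The output $f$ is a function of $w$ that takes at most $e^B$ values. The positions $j_i$, $i\in U$, are uniform in their blocks and independent of $(w,f)$.

Let $\iota_j=I(w_j;f\mid w_{<j})$, measured in nats. The chain rule gives
\[
\sum_{j=1}^{Mq}\iota_j=I(w;f)\le B .
\]
Since $w_j$ is independent of $w_{<j}$, we also have $\iota_j=I(w_j;(f,w_{<j}))$. If $w_j$ were independent of $(f,w_{<j})$, then $f(w_{<j})$ would be within $\gamma$ of $w_j$ with probability at most $1/K$. Pinsker's inequality therefore gives
\[
\Pr\bigl[|f(w_{<j})-w_j|>\gamma\bigr]\ge1-\frac1K-\sqrt{\iota_j/2}.
\]
Average over the $q$ positions of each block in $U$ and sum over these blocks. The conditional expectation of the unseen loss is at least
\[
\rho\Bigl(\frac{|U|}M\Bigl(1-\frac1K\Bigr)-\frac1{Mq}\sum_{j=1}^{Mq}\sqrt{\iota_j/2}\Bigr)\ \ge\ \rho\Bigl(\frac{|U|}M\Bigl(1-\frac1K\Bigr)-\sqrt{\frac B{2Mq}}\Bigr),
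\]
by the Cauchy--Schwarz inequality. Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

\begin{proof}
Take $K=2$, so that $\Sigma=\{0,1\}$. For each integer $q$ with $2\le q\le\sqrt N/2$, put
\[
M_q=\Bigl\lfloor\frac{\ln N}{2\ln(2q)}\Bigr\rfloor\ge1 .
\]
The domain consists of $\bot$ and the components $\cX_{M_q,q}$. For each such $q$, each transversal $J\subseteq[M_qq]$ and each $a\in\{0,1\}^J$, choose a number $\theta_{q,J,a}\in(0,1)$, with all these numbers distinct. Define $h_{q,J,a}(\bot)=0$, and for a string $x$ define
\[
h_{q,J,a}(x)=\begin{cases}
a_{\pos(x)}&\text{if }x\in\cX_{M_q,q},\ \pos(x)\in J,\text{ and }x_j=a_j\text{ for all }j\in J\text{ with }j\le|x|,\\
\theta_{q,J,a}&\text{otherwise.}
\end{cases}
\]
Let $\cH$ consist of these hypotheses. Each $q$ contributes $(2q)^{M_q}\le\sqrt N$ of them, so $|\cH|\le N$.

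\paragraph{An unrestricted learner.}
The learner predicts $0$ at $\bot$ and discards training examples at $\bot$. If it sees a label outside $\{0,1\}$, it outputs the hypothesis that this label identifies. Otherwise it takes an example $(x,y)$ with $|x|$ largest and stores the string $w'=xy$, or the empty string if no example remains. At a string $x'$ it predicts $w'_{\pos(x')}$ if $\pos(x')\le|w'|$, and $0$ otherwise.

Consider a sequence labeled by $h_{q,J,a}$, and hold out one string. If two or more labels lie outside $\{0,1\}$, the learner never fails. If exactly one does, it can fail only on that example. If none does, then $w'$ agrees with $a$ at all positions of $J$ up to $|w'|$, and the held-out string $x'$ has $\pos(x')\in J$ and label $a_{\pos(x')}$. So the learner can fail only when $x'$ is strictly longer than all the other strings. Lemma~\ref{lem:easy} with $c=1$ proves part 1.

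\paragraph{Lower bound.}
First suppose $m^{26}\le N$. Take $q=m^{12}$ and $M=M_q$. This $q$ is admissible because $2q\le m^{13}\le\sqrt N$. Also
\[
M\ge\frac{\ln N}{4\ln(2q)}\ge\frac{\ln N}{52\ln m}.
\]
The distribution $\cD_{w,J}$ on this component is realized by $h_{q,J,a}$ with $a=(w_j)_{j\in J}$. The learner has range at most $e^B$, where
\[
B=(m+1)\ln N\le52(m+1)M\ln m\le\frac{Mq}{32}.
\]
The last step uses $1664(m+1)\ln m\le m^{12}$, which holds for $m\ge2$. Apply Lemma~\ref{lem:info} with $\rho=\min\{1,M/(8n)\}$. For some $(w,J)$ the expected cutoff loss is at least
\[
\rho\Bigl(\frac12-\frac18-\frac18\Bigr)\ge\min\Bigl\{\frac14,\frac{\ln N}{1664\,n\ln m}\Bigr\}.
\]

Now suppose $m^{26}>N$. Some hypothesis labels the empty string of $\cX_{M_2,2}$ by $0$, and another labels it by $1$. Choose one of the two at random as the target, and put mass $1/(2n)$ on that string and the rest on $\bot$. The string is absent from the sample with probability at least $1/2$, and the learner then errs on it with probability at least $1/2$. For one of the two targets the expected loss is at least $1/(8n)\ge\ln N/(208\,n\ln m)$. This proves part 2.
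\end{proof}

\subsection{Proof of Theorem~\ref{thm:anyrule}}\label{app:anyrule}

\begin{proof}
Take $K=\lceil1/(2\gamma)\rceil$. Then $K\ge2$ and $1/(K-1)>2\gamma$. The domain consists of $\bot$ and all components $\cX_{M,q}$ with $M\ge1$ and $q\ge2$. Choose distinct numbers in $[0,1]\setminus\Sigma$: one number $\theta_0$, and a \emph{default label} $\theta_{M,q,J}$ for each $M$, $q$ and transversal $J$. For $w\in\Sigma^{Mq}$, define $h_{M,q,w,J}(\bot)=0$, and for a string $x$ define
\[
h_{M,q,w,J}(x)=\begin{cases}
\theta_0&\text{if }x\notin\cX_{M,q},\\
w_{\pos(x)}&\text{if }x\in\cX_{M,q}\text{ is a prefix of }w\text{ and }\pos(x)\in J,\\
\theta_{M,q,J}&\text{otherwise.}
\end{cases}
\]
We say that this hypothesis \emph{belongs to} the component $\cX_{M,q}$. Let $\cG$ consist of all these hypotheses, and let $\cG_g$ consist of those with $M=g-2$.

\paragraph{An unrestricted learner.}
The learner predicts $0$ at $\bot$ and discards training examples at $\bot$. If all remaining labels equal $\theta_0$, it predicts $\theta_0$ on every string. Otherwise it knows the component of the target and predicts $\theta_0$ on the other components. Let $w'=xy$, where $(x,y)$ is the longest example labeled by a symbol, or let $w'$ be empty if there is none. Then $w'$ is a prefix of the target's string $w$. At a string $x'$ in the target's component, the learner proceeds as follows.
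\begin{itemize}
\item If it has seen the default label, it knows $J$. It predicts $w'_{\pos(x')}$ if $x'$ is a proper prefix of $w'$ and $\pos(x')\in J$, and the default label otherwise.
\item If not, it predicts $w'_{\pos(x')}$ if $x'$ is a proper prefix of $w'$, and $0$ otherwise.
\end{itemize}
A held-out example labeled $\theta_0$ is always predicted exactly. One with the default label is predicted exactly if another example has that label. One labeled by a symbol is predicted exactly if another string labeled by a symbol is at least as long. Lemma~\ref{lem:easy} applies with $c=2$, and gives the stated loss and $\gamma$-OIG dimension.

\paragraph{$\gamma$-graph dimension of $\cG_g$.}
Consider a shattered set of at least two points, with witness $h=h_{M,q,w,J}$. It does not contain $\bot$. Suppose it contains a string $x\notin\cX_{M,q}$, and let $x'$ be another of its points. A hypothesis that differs from $h$ at $x$ belongs to the component of $x$. It then differs from $h$ at $x'$ if and only if $x'$ lies in that component or in $\cX_{M,q}$. So one of the four patterns on $x,x'$ is missing. Hence the set lies in $\cX_{M,q}$.

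The witness labels only $M$ strings by symbols. Suppose it gives the default label to three points $x,x',x''$ of the set. A hypothesis that agrees with $h$ at $x$ has the form $h_{M,q,\bar w,J}$. One such hypothesis differs from $h$ at both $x'$ and $x''$. So $\pos(x'),\pos(x'')\in J$, and one of these strings, say $x'$, is a prefix of the other. But then every hypothesis that agrees with $h$ at $x$ and differs at $x''$ also differs at $x'$, a contradiction. The set therefore has at most $M+2=g$ points.

\paragraph{Lower bounds.}
Fix $n$ and a finite aggregation algorithm with rule $r$, and let $m=m(n)$. Fix $M$ and $q$, and consider the distributions $\cD_{w,J}$ on $\cX_{M,q}$. They are realized by $h_{M,q,w,J}$.

For each selected hypothesis, record its default label if it belongs to $\cX_{M,q}$, and record $\theta_0$ otherwise. Let $Z$ be the resulting list. It has length at most $m$, so it takes at most $(q^M+2)^m\le q^{2Mm}$ values. The auxiliary learner that outputs $x\mapsto r(Z,x)$ thus has range at most $e^B$ with $B=2Mm\ln q$.

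The aggregation algorithm and the auxiliary learner agree at $x\in\cX_{M,q}$ unless $\pos(x)$ lies in the transversal of a selected hypothesis belonging to $\cX_{M,q}$. These transversals contain at most $m$ positions of each block. In an unsampled block, the position $j_i$ is uniform and independent of the selection. So the two expected unseen losses differ by at most $\rho m/q$. By Lemma~\ref{lem:info}, for some $(w,J)$ the aggregation algorithm has expected cutoff loss at least
\[
\rho\Bigl(1-\frac1K-\frac{\rho n}M-\sqrt{\frac{m\ln q}q}-\frac mq\Bigr).
\]
Letting $q\to\infty$ shows that the supremum over realizable distributions is at least
\[
\rho\Bigl(1-\frac1K-\frac{\rho n}M\Bigr).
\]
For $\cG$, take $\rho=1$ and let $M\to\infty$. This proves part 1. For $\cG_g$, take $M=g-2\ge g/3$ and $\rho=\min\{1,M/(4n)\}$. The bound is then at least $\rho/4\ge\frac1{48}\min\{1,g/n\}$, which proves part 2.
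\end{proof}

\end{document}
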